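\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{tikz}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\imb}{\operatorname{imb}}

\title{Lower Bounds for Convex Extensions Computed by Supermodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Margin rescaling gives a convex extension of a supermodular function that is tractable because evaluating it is a supermodular maximization. We ask how tight an extension can be if it is tractable for this reason. We allow any reformulation with $N$ auxiliary variables, linear side constraints, and unlimited time to construct it. For functions on $p$ elements we prove two unconditional lower bounds. First, dominating slack rescaling, or any positive multiple of it, requires $N=2^{\Omega(p)}$, which is optimal up to the constant in the exponent. Second, for an explicit pairwise function with values in $[0,3p]$, every such extension is non-positive at some point where the convex closure is at least $cp/\log^4N-\sqrt p$. The same error occurs for exemplar selection. Lower bounds on the size of linear programs do not apply here, since margin rescaling itself can require linear programs of exponential size. Our main tool is a transport inequality for submodular functions. It also shows that polymatroid lifts of polynomial dimension approximate the cut polytope on $k$ nodes no better than within a factor $k/\operatorname{polylog}k$.
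\end{abstract}

\section{Introduction}

A structured output SVM \cite{tsoch} is trained by repeatedly maximizing over labelings, so a loss surrogate is useful only if this maximization can be carried out. Following Yu and Blaschko \cite{yu}, Blaschko \cite{blaschko} viewed surrogates for supermodular losses as convex extensions and ordered them by tightness. He compared margin rescaling $\mathbf M_\gamma$, slack rescaling $\mathbf S$, two extensions $\mathbf J_1,\mathbf J_2$ obtained from modular bounds \cite{jegelka,iyer}, and the convex closure $\mathbf C$. Only $\mathbf M_\gamma$ is defined by a supermodular maximization, which led him to suggest a trade-off between tightness and tractability.

The evidence in \cite{blaschko} concerns the defining formulas. It leaves open whether a tighter extension becomes a supermodular maximization after rewriting. Rewriting can help: for the two-element function used there to show that slack rescaling has a non-supermodular objective, slack and margin rescaling are in fact the same function.

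In this work we prove the trade-off for all such rewritings. We say that a convex function has a \emph{supermodular representation of order $N$} if it is a maximum of affine functions indexed by the subsets of an $N$-element set, and the objective is supermodular in the index. We also permit linear side constraints (Definition~\ref{def:rep}). Our results, shown in Figure~\ref{fig:results}, are as follows, where $p$ is the size of the base set.
\begin{itemize}
\item An extension that dominates $\mathbf S$, $\mathbf J_1$ or $\mathbf J_2$ needs order $2^{\Omega(p)}$ in the worst case, and order $2^p$ suffices (Proposition~\ref{prop:slack} and Corollary~\ref{cor:J}).
\item For an explicit pairwise function, approximating $\mathbf C$ within a fraction $\delta$ of its range needs order $\exp(\Omega(\min\{\delta^{-1/4},p^{1/8}\}))$ (Proposition~\ref{prop:closure}). Order $p^{O(\delta^{-2})}$ suffices for this function (Proposition~\ref{prop:upper}).
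\end{itemize}
A representation may consist of $2^N$ planes chosen with full knowledge of the function, so neither NP-hardness nor oracle lower bounds imply these statements.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,every node/.style={align=center}]
\node (c) at (0,0) {$\mathbf C$\\ \scriptsize error $\Omega(p/\log^4N)-\sqrt p$\\ \scriptsize Prop.~\ref{prop:closure}};
\node (j1) at (4.2,.9) {$\mathbf J_1$\\ \scriptsize $N=2^{\Theta(p)}$, Cor.~\ref{cor:J}};
\node (j2) at (4.2,-.9) {$\mathbf J_2$\\ \scriptsize $N=2^{\Theta(p)}$, Cor.~\ref{cor:J}};
\node[fill=blue!20] (m) at (8.2,.9) {$\mathbf M_\gamma$\\ \scriptsize $N=p$};
\node (s) at (8.2,-.9) {$\mathbf S$\\ \scriptsize $N=2^{\Theta(p)}$, Prop.~\ref{prop:slack}};
\draw[->] (c)--(j1); \draw[->] (c)--(j2);
\draw[->] (j1)--(m); \draw[->] (j2)--(m); \draw[->] (j2)--(s);
\end{tikzpicture}
\caption{Arrows point from tighter to looser extensions, as in \cite{blaschko}. Each label gives the worst-case order $N$ with which the extension can be matched. For $\mathbf C$ it gives the error that remains at order $N$.}\label{fig:results}
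\end{figure}

The closest earlier results bound the size of linear and semidefinite formulations, both exact and approximate \cite{fiorini,braun,kmr,bounded}. In particular, Fawzi \cite{fawzi} used hypercontractivity to show that small linear programs approximate the positive semidefinite cone poorly. These bounds count inequalities or matrix dimensions. Our representations have $2^N$ inequalities, and by a theorem of Rothvo\ss{} \cite{rothvoss} they cannot in general be compressed to small linear programs. For slack rescaling we overcome this by looking at a single tangent cone, a viewpoint used for linear programs by Walter and Weltge \cite{walter}, and then applying a counting theorem of Hrube\v s and Talebanfard \cite{ht}. Tangent cones say nothing about approximation. For the second result we therefore prove a transport inequality (Proposition~\ref{prop:transport}), which reduces the $2^N$ inequalities to $O(N^2)$ tests at a cost of $O(\log^2N)$. Its proof adapts an induction of Razborov \cite{razborov} and the use of random hierarchical partitions for the earth mover's distance \cite{charikar}. We then apply Fawzi's argument to the tests. Logarithmic losses of a related kind occur in flow-cut gaps for polymatroidal networks \cite{chekuri}.

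Section~\ref{sec:prelim} introduces representations and their dual certificates. Section~\ref{sec:main} proves the bounds, and Section~\ref{sec:exemplar} applies them to exemplar selection.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\one_A$ for the indicator vector of $A$, $z(A)=\sum_{j\in A}z_j$, and $[\cdot]$ for the Iverson bracket. The symbol $\log$ denotes the logarithm to base $2$, and $c$ denotes a positive absolute constant that may differ between statements.

\begin{definition}[Submodular and supermodular functions]
A set function $h$ is submodular if $h(A\cup B)+h(A\cap B)\le h(A)+h(B)$ for all $A,B$. It is supermodular if $-h$ is submodular, and modular if both hold. For a base set $V$ with $|V|=p$, the class $\mathcal G_+$ consists of the non-negative supermodular functions with $g(\emptyset)=0$.
\end{definition}
Functions in $\mathcal G_+$ are increasing. Other set functions need not vanish at $\emptyset$. In particular, a modular function may have a constant term.

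\begin{definition}[Extensions]
A function $\psi$ on $[0,1]^V$ is an extension of $g$ if $\psi(\one_A)=g(A)$ for all $A\subseteq V$. The convex closure $\mathbf Cg(x)$ is the minimum of $\E\,g(X)$ over random sets $X$ with $\E\,\one_X=x$.
\end{definition}

\begin{definition}[\cite{blaschko}]
For $g\in\mathcal G_+$ that vanishes on singletons,
\begin{align*}
\mathbf M_\gamma g(x)&=\max_{A\subseteq V}\ g(A)-\gamma^{-1}\sum_{i\in A}(1-x_i),\\
\mathbf Sg(x)&=\max_{A\subseteq V}\ g(A)\Big(1-\sum_{i\in A}(1-x_i)\Big),\\
\mathbf J_1g(x)&=\max_{A\subseteq V}\ g(A)+\sum_{i\notin A}x_i\,g(i\mid A)-\sum_{i\in A}(1-x_i)\,g(i\mid V\setminus\{i\}),\\
\mathbf J_2g(x)&=\max_{A\subseteq V}\ g(A)+\sum_{i\notin A}x_i\,g(i\mid\emptyset)-\sum_{i\in A}(1-x_i)\,g(i\mid A\setminus\{i\}),
\end{align*}
where $g(i\mid A)=g(A\cup\{i\})-g(A)$ and $\gamma^{-1}=\max_i g(i\mid V\setminus\{i\})$.
\end{definition}

We use four published results.
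\begin{description}
\item[Lov\'asz extension \cite{lovasz}.] Let $h$ be submodular on $U$ with $h(\emptyset)=h(U)=0$. Then $\hat h(w)=\int_{\R}h(\{j:w_j\ge t\})\,dt$ is convex and positively homogeneous on $\R^U$, and hence subadditive. From the formula, $\hat h(w+\one_U)=\hat h(w)$ and $\hat h(w\vee w')+\hat h(w\wedge w')\le\hat h(w)+\hat h(w')$.
\item[Sandwich theorem \cite{frank,lovasz}.] If $h'$ is supermodular, $h$ is submodular and $h'\le h$, then $h'\le y\le h$ for some modular $y$.
\item[Hypercontractivity \cite{odonnell}.] Let $0<\theta\le1$. Let $a,b$ be uniform on $\{\pm1\}^k$, with the pairs $(a_i,b_i)$ independent and $\E\,a_ib_i=\theta$. Then $\|\E[u(a)\mid b]\|_{1+1/\theta}\le\|u(a)\|_{1+\theta}$ for every real function $u$.
\item[Separating polytopes {\cite[Theorem 1]{ht}}.] There is a set $\mathcal C\subseteq\{0,1\}^k$ with the following property. If $P\cap\{0,1\}^k=\mathcal C$ and $P$ is an affine image of a polytope with $r$ facets, then $r\ge2^{(1-o(1))k/3}$.
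\end{description}

\subsection{Supermodular representations}

A \emph{measure} is an assignment $\mu$ of non-negative weights to the subsets of a finite set $U$. We write $\ip\mu h=\sum_{W\subseteq U}\mu(W)h(W)$.

\begin{definition}[Supermodular representation]\label{def:rep}
Let $|U|=N\ge2$. Let $H(W,x)$ be affine in $x$ for every $W\subseteq U$, and supermodular in $W$ for every $x\in[0,1]^V$. Let $L\subseteq\R^U$ be an affine subspace that meets $[0,1]^U$, and let $\Delta_L$ be the polytope of probability measures $\mu$ with $\sum_W\mu(W)\one_W\in L$. We call $(H,L)$ a supermodular representation of order $N$ of the function
\begin{equation}\label{eq:rep}
\psi(x)=\max_{\mu\in\Delta_L}\ip\mu{H(\cdot,x)},\qquad x\in[0,1]^V.
\end{equation}
For short, we say that $\psi$ has order $N$.
\end{definition}
When $L=\R^U$ this reads $\psi(x)=\max_WH(W,x)$, so $\mathbf M_\gamma g$ has order $p$. In general, \eqref{eq:rep} maximizes a concave Lov\'asz extension over $[0,1]^U\cap L$. The point $x$ may affect the interactions in $H$ as well as its unary terms. Adding an affine function to $\psi$, replacing $x$ by $\one_V-x$, and restricting to a face of the cube all preserve the order.

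\begin{remark}\label{rem:lp}
Every LP relaxation $\psi(x)=\min_u\{\ip fu:Au\ge Bx+e\}$ that has $N$ inequalities and is finite on the cube has order $N$. To see this, pass to the dual and scale its finitely many vertices into $[0,1]^N$, which gives a modular $H$. The converse fails. If $g(A)=|A|-\operatorname{rank}(A)$ for a loopless matroid with at least one circuit, then $\mathbf M_\gamma g(x)=\max_Ax(A)-\operatorname{rank}(A)$. This vanishes exactly on the matroid polytope, and some matroid polytopes need linear programs of size $2^{\Omega(p)}$ \cite{rothvoss}.
\end{remark}

Both lower bounds begin with the following lemma. It turns feasible points into set functions on $U$ and valid inequalities into measures.

\begin{lemma}[Certificates]\label{lem:cert}
Let $\psi$ have order $N$, and let $K=\{x\in[0,1]^V:\psi(x)\le0\}$. Let $(x^b)_b$ be a finite family of points of $K$ with affine hull $D$. Suppose that a convex combination $\bar x=\sum_b\pi_bx^b$ lies in $[1/\kappa,1-1/\kappa]^V$, where $\kappa\ge2$. Then there are non-negative submodular functions $h_b$ and modular functions $y_b$ on $U$ such that, with $\bar h=\sum_b\pi_bh_b$,
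\begin{equation}\label{eq:sandwich}
h_b-\kappa\bar h\le y_b\le h_b.
\end{equation}
Moreover, for every affine $\varphi$ that is non-negative on $K\cap D$ there is a measure $\mu$ such that, for all $b$,
\begin{equation}\label{eq:cert}
\varphi(x^b)-\kappa\varphi(\bar x)\le\ip\mu{y_b}\le\ip\mu{h_b}\le\varphi(x^b).
\end{equation}
\end{lemma}
\begin{proof}
Since $\psi(x^b)\le0$, LP duality in \eqref{eq:rep} gives an affine function $m_b$ on $\R^U$ that vanishes on $L$ and satisfies
\[
h_b(W):=-H(W,x^b)-m_b(\one_W)\ge0\qquad\text{for all }W\subseteq U.
\]
The function $h_b$ is submodular. The reflected point $\tilde x^b=(\kappa\bar x-x^b)/(\kappa-1)$ lies in $[0,1]^V\cap D$, and $h_b-\kappa\bar h$ differs from $(\kappa-1)H(\cdot,\tilde x^b)$ by a modular function. Thus $h_b-\kappa\bar h$ is supermodular. It is at most $h_b$, so the sandwich theorem gives \eqref{eq:sandwich}.

Minimizing $\varphi$ over $K\cap D$ is a linear program on $[0,1]^V\cap D$ with one constraint for each vertex of $\Delta_L$. Its value is non-negative. The Lagrange multipliers of these constraints give a measure $\mu$ in the cone generated by $\Delta_L$ such that
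\[
e(x):=\varphi(x)+\ip\mu{H(\cdot,x)}\ge0\qquad\text{on }[0,1]^V\cap D.
\]
As $m_b$ vanishes on $L$, we have $e(x^b)=\varphi(x^b)-\ip\mu{h_b}$. This gives the last inequality of \eqref{eq:cert}. By averaging, it also gives $e(\bar x)=\varphi(\bar x)-\ip\mu{\bar h}$. Now $e(\tilde x^b)\ge0$ means $e(x^b)\le\kappa e(\bar x)$, that is, $\varphi(x^b)-\kappa\varphi(\bar x)\le\ip\mu{h_b-\kappa\bar h}$. The other two inequalities follow from \eqref{eq:sandwich}.
\qed\end{proof}

\section{Slack rescaling and the convex closure}\label{sec:main}

We first treat slack rescaling, where $\varphi(\bar x)=0$ and \eqref{eq:cert} holds with equality. We then develop the inequality that handles $\varphi(\bar x)>0$ and apply it to the convex closure.

\subsection{Slack rescaling}

\begin{proposition}\label{prop:slack}
For every even $p\ge4$ there is a $g\in\mathcal G_+$, vanishing on singletons, with the following property. Suppose that $\psi$ has order $N$, that $\psi(\one_A)\le g(A)$ for all $A$, and that $\psi(x)>0$ whenever $\mathbf Sg(x)>0$. Then $N\ge2^{(1-o(1))p/12}$.
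\end{proposition}
\begin{proof}
Let $k=p/2$ and $V=\{1,\dots,k\}\times\{0,1\}$. For $a\in\{0,1\}^k$ let $A_a=\{(i,a_i):1\le i\le k\}$. With $\mathcal C$ from \cite{ht}, define
\[
g(A)=\sum_{a\in\mathcal C}[A_a\subseteq A],\qquad \varphi_a(x)=\sum_{v\in A_a}(1-x_v)-1.
\]
Then $g\in\mathcal G_+$. For $a\in\mathcal C$ we have $g(A_a)=1$, so $\mathbf Sg\ge-\varphi_a$. Hence $\varphi_a\ge0$ on $K=\{\psi\le0\}$.

We apply Lemma~\ref{lem:cert} to two kinds of vertices on which $g$ vanishes. The first are the points $x^b=\one_{A_b}$ for $b\in\{0,1\}^k\setminus\mathcal C$, where $\varphi_a(x^b)=\|a-b\|_1-1$. The second are the indicators of the $k$ sets $V\setminus\{(i,0),(i,1)\}$, where every $\varphi_a$ is zero. Let $\bar x=(1-1/k)\one_V$ be the average of the points of the second kind, and let $\kappa=k$. By \eqref{eq:cert} there are measures $\mu_a$ with
\begin{equation}\label{eq:exact}
\ip{\mu_a}{\bar h}=0,\qquad\ip{\mu_a}{y_b}=\|a-b\|_1-1\qquad(a\in\mathcal C,\ b\notin\mathcal C).
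\end{equation}
Thus every $\mu_a$ is supported on $\mathcal L=\{W:\bar h(W)=0\}$. On $\mathcal L$ we have $y_b=h_b\ge0$, by \eqref{eq:sandwich}.

We claim that the cone $Q\subseteq\R\times\R^U$ generated by $\{(1,\one_W):W\in\mathcal L\}$ has at most $(N+1)^2$ facets. We may assume that $\mathcal L\neq\emptyset$. Since $\bar h$ is non-negative and submodular, $\mathcal L$ is closed under union and intersection. Let $W_-$ and $W_+$ be its least and greatest members, and write $j\to j'$ if every member containing $j$ contains $j'$. A set between $W_-$ and $W_+$ that is closed under $\to$ belongs to $\mathcal L$, because it is the union of $W_-$ and the least members containing each of its elements. Decomposing $w$ into level sets shows that $Q$ consists of the pairs $(\lambda,w)$ with
\[
0\le w_j\le\lambda,\qquad w_j\le w_{j'}\text{ if }j\to j',\qquad w_j=\lambda\text{ on }W_-,\qquad w_j=0\text{ off }W_+.
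\]
This proves the claim.

Let $\tilde y_b$ be the linear function with $\tilde y_b(1,\one_W)=y_b(W)$, which is non-negative on $Q$. Let $R$ be the largest total weight of a measure $\mu_a$. Let $P$ be the set of $\xi\in[0,1]^k$ for which some $(\lambda,w)\in Q$ with $\lambda\le R$ satisfies
\[
\|\xi-b\|_1-1=\tilde y_b(\lambda,w)\qquad\text{for all }b\notin\mathcal C.
\]
These equations are affine, since $\|\xi-b\|_1$ is affine on the cube. By \eqref{eq:exact}, $P$ contains $\mathcal C$. It contains no $b\notin\mathcal C$, since the left side would equal $-1$. Finally, $P$ is a projection of a polytope with at most $(N+1)^2+2k+1$ facets. This number is therefore at least $2^{(1-o(1))k/3}$.
\qed\end{proof}

\begin{corollary}\label{cor:J}
For each $\mathbf B\in\{\mathbf S,\mathbf J_1,\mathbf J_2\}$ there are functions $g\in\mathcal G_+$ for which every extension $\psi\ge\mathbf Bg$ needs order $2^{(1-o(1))p/12}$. The same holds for $\psi\ge\alpha\mathbf Sg$, for any $\alpha>0$. Order $2^p$ always suffices.
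\end{corollary}
\begin{proof}
Take $g$ from Proposition~\ref{prop:slack}. The cases $\mathbf S$ and $\alpha\mathbf S$ are immediate, and $\mathbf J_2g\ge\mathbf Sg$ holds term by term. For $\mathbf J_1$, let $g^*(A)=g(V\setminus A)-g(V)+m(A)$, where $m\in\R^V$ is chosen so that $g^*$ vanishes on singletons. Then $g^*\in\mathcal G_+$. Replacing $A$ by its complement in the definition gives
\[
\mathbf J_1g^*(x)=\mathbf J_2g(\one_V-x)-g(V)+\ip mx.
\]
An extension of $g^*$ that dominates $\mathbf J_1g^*$ thus yields an extension of $g$ of the same order that dominates $\mathbf J_2g$. For the upper bound, each $\mathbf Bg$ is a maximum of $2^p$ affine functions, so Remark~\ref{rem:lp} applies.
\qed\end{proof}

\subsection{A transport inequality}

Until Corollary~\ref{cor:tests}, we fix a submodular $h$ on $U$ and a vector $z\in\R^U$ with
\begin{equation}\label{eq:dominated}
h(\emptyset)=h(U)=0,\qquad|z(W)|\le h(W)\quad\text{for all }W\subseteq U.
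\end{equation}
Then $z(U)=0$, and integrating over level sets gives $|\ip zw|\le\hat h(w)$ for all $w$.

\begin{definition}[Cells and imbalance]
A set separates two elements if it contains exactly one of them. The cells of a list of sets are the classes of elements that no set in the list separates. The imbalance of the list is $\imb=\sum_C|z(C)|$, summed over its cells.
\end{definition}
A list of $m$ sets can have $2^m$ cells. Nevertheless, after random thinning, its expected imbalance is controlled by the $m$ sets themselves.

\begin{lemma}\label{lem:cells}
Let $W_1,\dots,W_m\subseteq U$, and keep each set independently with probability $1/4$. The list of kept sets satisfies $\E\imb\le2\sum_{i=1}^mh(W_i)$.
\end{lemma}
\begin{proof}
Draw independent integers $r_i$ with $\Pr[r_i=t]=2^{-t-1}$ for $t\ge0$, so that $\E\,r_i=1$. Keep $W_i$ if $r_i\ge2$. Define
\[
w=\sum_ir_i\one_{W_i},\qquad F(r)=\hat h(w),\qquad\sigma(A)=\hat h(w+\one_A)+\hat h(w-\one_A)-2\hat h(w).
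\]
By the properties of $\hat h$, the function $\sigma$ is non-negative and submodular, and hence subadditive. It satisfies $\sigma(\emptyset)=0$. Unlike $h$, it is always symmetric: $\sigma(A^c)=\sigma(A)$. Let $A$ be the union of the cells on which $z$ has positive sum. Since $z(U)=0$,
\begin{equation}\label{eq:imb}
\imb=2z(A)=\ip z{w+\one_A}-\ip z{w-\one_A}\le\sigma(A)+2F(r).
\end{equation}

We bound $\sigma(A)$ for fixed $r$ by the induction of \cite{razborov}. Let $R_t$ be a uniformly random union of cells of the first $t$ kept sets, so that $\sigma(R_0)=0$. Let $W$ be the next kept set, and let $R,R'$ be independent copies of $R_t$. Then $(R\cap W)\cup(R'\cup W)^c$ is distributed as $R_{t+1}$. Therefore
\[
\E\,\sigma(R_{t+1})\le\E\,[\sigma(R\cap W)+\sigma(R\cup W)]\le\E\,\sigma(R_t)+\sigma(W).
\]
Now let $R$ be a uniformly random union of cells of the whole kept list. The set $B=(R\triangle A)^c$ has the same distribution, and $A=(R\cap B)\cup(R\cup B)^c$. Hence $\sigma(A)\le\sigma(R)+\sigma(B)$, and taking expectations over $R$ gives
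\begin{equation}\label{eq:razborov}
\sigma(A)\le2\sum_i[r_i\ge2]\,\sigma(W_i).
\end{equation}

It remains to average over $r$. Let $e_i$ be the $i$th unit vector, and let $\delta_i(r)=F(r)+h(W_i)-F(r+e_i)$, which is non-negative by subadditivity. Then $\sigma(W_i)=\delta_i(r-e_i)-\delta_i(r)\le\delta_i(r-e_i)$. Shifting $r_i$ by one gives
\[
\E\big([r_i\ge2]\,\sigma(W_i)\big)\le\tfrac12\E\big([r_i\ge1]\,\delta_i(r)\big)\le\tfrac12\E\big(r_i\delta_i(r)\big).
\]
Since $\sum_ir_i(r+e_i)=(1+\sum_ir_i)r$, subadditivity and homogeneity give $\sum_ir_iF(r+e_i)\ge(1+\sum_ir_i)F(r)$. Equivalently,
\[
\sum_ir_i\delta_i(r)\le\sum_ir_ih(W_i)-F(r).
\]
With \eqref{eq:imb} and \eqref{eq:razborov} we obtain $\E\imb\le\sum_ih(W_i)+\E F(r)\le2\sum_ih(W_i)$.
\qed\end{proof}

\begin{proposition}[Transport inequality]\label{prop:transport}
Assume \eqref{eq:dominated} with $|U|=N\ge2$. Let $\nu$ be a measure, and let $d(j,j')$ be the $\nu$-weight of the sets that separate $j$ and $j'$. If $v\in\R^U$ satisfies $|v_j-v_{j'}|\le d(j,j')$ for all $j,j'$, then
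\[
|\ip zv|\le\Gamma(N)\ip\nu h,\qquad\text{where }\Gamma(N)=256\lceil\log4N\rceil\ln N.
\]
\end{proposition}
\begin{proof}
We may assume that $\nu(\emptyset)=\nu(U)=0$. For $W$ in the support of $\nu$, let $\omega(W)>0$ be the least distance $d(j,j')$ of a pair that $W$ separates. For every $s>0$,
\begin{equation}\label{eq:forest}
\nu\{W:\omega(W)\le s\}\le Ns.
\end{equation}
Indeed, take a spanning forest of the graph of pairs at distance at most $s$. Each set counted in \eqref{eq:forest} separates the ends of a forest edge, and each of the fewer than $N$ edges is separated by weight at most $s$.

For $t\in\mathbb Z$, let $\nu_t$ be the restriction of $\nu$ to the sets with $2^t/(2N)<\omega(W)\le2^{t+1}$. Each set occurs for at most $\lceil\log4N\rceil$ values of $t$. Say that a pair has scale $t$ if $2^t\le d(j,j')<2^{t+1}$. By \eqref{eq:forest}, such a pair is separated by $\nu_t$-weight at least $2^{t-1}$.

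Let $\lambda=4\ln N$. For each $t$, form a list $\mathcal W_t$ in which every $W$ occurs an independent Poisson number of times, with mean $\lambda2^{-t}\nu_t(W)$. A pair of scale $t$ fails to be separated by $\mathcal W_t$ with probability at most $e^{-\lambda/2}=N^{-2}$. So the event $\mathcal E$ that every pair at positive distance is separated by the list of its own scale has probability at least $1/2$.

Let $\Pi_t$ be the partition into cells of the combined list $(\mathcal W_s)_{s\ge t}$, and let $\imb_t$ be its imbalance. This list can be generated by sampling with four times the means and keeping each entry with probability $1/4$. Lemma~\ref{lem:cells} gives $\E\imb_t\le8\lambda\sum_{s\ge t}2^{-s}\ip{\nu_s}h$. Consequently
\[
\E\sum_t2^t\imb_t\le16\lambda\sum_s\ip{\nu_s}h\le16\lambda\lceil\log4N\rceil\ip\nu h.
\]
Fix an outcome in $\mathcal E$ for which $\sum_t2^t\imb_t$ is at most twice this bound. Every cell of $\Pi_t$ then has diameter less than $2^t$.

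Let $v^t$ replace $v$ on each cell of $\Pi_t$ by its minimum on that cell. For large $t$ the vector $v^t$ is constant, so $\ip z{v^t}=0$. For sufficiently negative $t$ we have $v^t=v$. The difference $v^t-v^{t+1}$ is constant on the cells of $\Pi_t$ and takes values in $[0,2^{t+1}]$. Telescoping gives $|\ip zv|\le\sum_t2^{t+1}\imb_t\le\Gamma(N)\ip\nu h$.
\qed\end{proof}

\begin{remark}\label{rem:rm}
The factor $\Gamma(N)$ cannot be replaced by $o(\sqrt{\log N})$. Let $U=\mathbb F_2^{2r+1}$, and let $\operatorname{rank}(W)$ be the dimension of the space of polynomials of degree at most $r$ restricted to $W$. The Hamming ball $B$ of radius $r$ is a base of this matroid. So is its complement, which is a translate of $B$. Hence \eqref{eq:dominated} holds for $h(W)=\operatorname{rank}(W)-|W|/2$ and $z=\one_B-\frac12\one_U$. Let $\nu$ be the uniform distribution on affine hyperplanes. Distinct points have distance at least $1/2$, so $v=\frac12\one_B$ is admissible. We have $\ip zv=N/8$, whereas $\ip\nu h=\frac12\binom{2r}r=O(N/\sqrt{\log N})$.
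\end{remark}

We will use the inequality in a form that needs no normalization. A \emph{test} is one of the following $\binom{N+2}2$ families of subsets of $U$: all sets, the sets containing a given element, the sets omitting a given element, or the sets separating a given pair.

\begin{corollary}\label{cor:tests}
Let $h$ be submodular and $y$ modular on $U$, with $|y|\le h$. Let $\nu,\nu'$ be measures and let $\Lambda\ge0$. If $\nu'(T)\le\Lambda\nu(T)$ for every test $T$, then $|\ip{\nu'}y|\le\Lambda\,\Gamma(N+2)\ip\nu h$.
\end{corollary}
\begin{proof}
Let $U'=U\cup\{s,t\}$, and transfer both measures to $U'$ by $W\mapsto W\cup\{s\}$. The tests correspond exactly to separating the pairs of $U'$. Put $z_s=y(\emptyset)$, $z_t=-y(U)$, and $z_j=y(\{j\})-y(\emptyset)$ for $j\in U$. For $X\subseteq U'$ define
\[
h'(X)=h(X\cap U)-h(\emptyset)[s\notin X]-h(U)[t\in X]+M\operatorname{cut}(X),
\]
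where $\operatorname{cut}(X)$ counts the arcs leaving $X$ among the arcs $t\to j$ and $j\to s$ for $j\in U$. For $M\ge0$ this function is submodular. The cut vanishes only on $\emptyset$, on $U'$, and on the sets $W\cup\{s\}$. On the first two, $h'$ and $z$ are zero. On $W\cup\{s\}$ they equal $h(W)$ and $y(W)$. So $h'$ and $z$ satisfy \eqref{eq:dominated} for large $M$.

The vector $v=\sum_W\nu'(W)\one_{W\cup\{s\}}$ satisfies $\ip zv=\ip{\nu'}y$ and $|v_j-v_{j'}|\le\Lambda d(j,j')$. Apply Proposition~\ref{prop:transport} to the measure $\Lambda\nu$.
\qed\end{proof}

\subsection{The convex closure}

Our hard function penalizes inconsistent descriptions of a sign vector. It is a weighted variant of the stable set construction in \cite{fiorini}.

\begin{definition}[The function $g_k$]\label{def:gk}
Let $k\ge2$. The base set $V$ consists of literals $(i,s)$ for $1\le i\le k$ and pair elements $(i,j,s,t)$ for $1\le i<j\le k$, where $s,t\in\{\pm1\}$. Define
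\[
g_k(A)=2(k-1)\sum_i\big[(i,1),(i,-1)\in A\big]+\sum_{(i,j,s,t)\in A}\Big(\big[(i,-s)\in A\big]+\big[(j,-t)\in A\big]\Big).
\]
\end{definition}
Here $p=2k^2$. The function $g_k$ is a non-negative combination of products of two indicators, so $g_k\in\mathcal G_+$. Its maximum is $6k(k-1)<3p$.

For $b\in\{\pm1\}^k$, let $x^b$ be the indicator of the set of all $(i,b_i)$ and $(i,j,b_i,b_j)$. The function $g_k$ vanishes on this set. Let $D$ be the affine hull of the points $x^b$. For $a\in\{\pm1\}^k$ define
\[
Y_{ij}(x)=\sum_{s,t}st\,x_{(i,j,s,t)},\qquad q_a(x)=k+2\sum_{i<j}a_ia_jY_{ij}(x),
\]
so that $q_a(x^b)=\ip ab^2\ge0$. We first show that a representation of small order cannot enforce the inequalities $q_a\ge0$, even approximately.

\begin{proposition}\label{prop:pseudo}
Let $\psi$ have order $N$ and satisfy $\psi(x^b)\le0$ for all $b$. Then there are $a\in\{\pm1\}^k$ and $x\in[0,1]^V\cap D$ with
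\[
\psi(x)\le0,\qquad q_a(x)\le k-\frac{ck^2}{\log^4N}.
\]
\end{proposition}
\begin{proof}
Let $K=\{\psi\le0\}$, and let $k-\rho$ be the minimum of $q_a(x)$ over all $a$ and all $x\in K\cap D$. The functions $\varphi_a=q_a-k+\rho$ are non-negative on $K\cap D$. The uniform average $\bar x$ of the $x^b$ has coordinates $1/2$ and $1/4$, and $\varphi_a(\bar x)=\rho\ge0$. Apply Lemma~\ref{lem:cert} with $\kappa=4$, and let $\mu_a$ be the measure for $\varphi_a$.

Let $\nu=\E_a\mu_a$ for uniform $a$. For every $b$, \eqref{eq:cert} gives $\ip\nu{h_b}\le\E_a\varphi_a(x^b)=\rho$, and so $\ip\nu{\bar h}\le\rho$ as well. Together with \eqref{eq:sandwich} this yields
\begin{equation}\label{eq:smallmean}
|y_b|\le h_b+4\bar h,\qquad\ip\nu{h_b+4\bar h}\le5\rho.
\end{equation}

Put $n=N+2$, so that there are fewer than $n^2/2$ tests. Call $a$ good if $\mu_a(T)\le n^2\nu(T)$ for every test $T$. By Markov's inequality, at least half of all $a$ are good. Let $\theta=1/\log n$, let $(a,b)$ be $\theta$-correlated as in Section~\ref{sec:prelim}, and define the measure
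\[
\nu_b=\E\big([a\text{ good}]\,\mu_a\mid b\big).
\]
Let $\Lambda_b$ be the least $\Lambda\ge0$ with $\nu_b(T)\le\Lambda\nu(T)$ for all tests. A test with $\nu(T)=0$ has $\nu_b(T)=0$ and imposes no condition.

For every other test, the function $u_T(a)=[a\text{ good}]\,\mu_a(T)/\nu(T)$ takes values in $[0,n^2]$ and has mean at most $1$. Hence $\|u_T\|_{1+\theta}\le n^{2\theta}=4$. Since $\nu_b(T)/\nu(T)=\E[u_T(a)\mid b]$, hypercontractivity gives
\[
\E\,\Lambda_b\le\Big(\sum_T\big\|\E[u_T(a)\mid b]\big\|_{1+1/\theta}^{1+1/\theta}\Big)^{\theta/(1+\theta)}\le4n^{2\theta}=16.
\]
We now apply Corollary~\ref{cor:tests} separately for each $b$. By \eqref{eq:smallmean},
\begin{equation}\label{eq:upper}
\E\ip{\nu_b}{y_b}\le80\,\Gamma(n)\,\rho.
\end{equation}

On the other hand, $\E[\varphi_a(x^b)\mid a]=\rho+\theta^2k(k-1)$ for every $a$. The first inequality of \eqref{eq:cert} therefore gives
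\[
\E\ip{\nu_b}{y_b}=\E\big([a\text{ good}]\ip{\mu_a}{y_b}\big)\ge\tfrac12\theta^2k(k-1)-3\rho.
\]
Comparing with \eqref{eq:upper}, we find $\rho\ge\theta^2k(k-1)/(160\,\Gamma(n)+6)\ge ck^2/\log^4N$.
\qed\end{proof}

\begin{proposition}\label{prop:closure}
Let $\psi$ have order $N$ and satisfy $\psi(\one_A)\le g_k(A)$ for all $A$. Then there is an $x\in[0,1]^V$ with
\[
\psi(x)\le0,\qquad\mathbf Cg_k(x)\ge\frac{cp}{\log^4N}-\sqrt p.
\]
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:pseudo}, it suffices to show that $\mathbf Cg_k(x)\ge-q_a(x)/4$ for all $a$ and all $x\in[0,1]^V\cap D$. Let $X$ be a random set with $\E\,\one_X=x$ and $\E\,g_k(X)=\mathbf Cg_k(x)$. Define $b=b(X)$ by $b_i=1$ if $(i,1)\in X$, and $b_i=-1$ otherwise. Call a pair element $(i,j,s,t)\in X$ wrong if $(s,t)\ne(b_i,b_j)$.

Consider a wrong element that disagrees with $b$ at index $i$. Either $(i,b_i)\in X$, in which case the element contributes to the second sum in $g_k(X)$, or $X$ contains neither literal of $i$. Exactly $2(k-1)$ pair elements of $V$ disagree with $b$ at a given index. On $D$ we have $x_{(i,1)}+x_{(i,-1)}=1$, so $X$ is as likely to contain both literals of $i$ as to contain neither. The first sum in $g_k$ thus pays in expectation for the second case. The expected number of wrong elements is therefore at most $\mathbf Cg_k(x)$.

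Let $x'=\E\,x^{b(X)}$. For each pair element $v$, the difference $x_v-x'_v$ is at most the probability that $v$ is a wrong element of $X$. Both $x$ and $x'$ sum to $\binom k2$ over the pair elements, so $\sum_v|x_v-x'_v|\le2\,\mathbf Cg_k(x)$ over those elements. The function $q_a$ depends only on these coordinates, with coefficients $\pm2$, and $q_a(x')\ge0$. Hence $q_a(x)\ge-4\,\mathbf Cg_k(x)$.
\qed\end{proof}

For this function the dependence on $N$ has the right form. The upper bound is an application of the known technique of rounding by conditioning \cite{brs}.

\begin{proposition}\label{prop:upper}
For $1\le d<k$, the function $g_k$ has an extension $\psi$ of order $p^{O(d)}$ with $\psi\le\mathbf Cg_k\le\psi+O(p/\sqrt d)$.
\end{proposition}
\begin{proof}
Let $\sigma_i$ record which of the two literals of $i$ are present. Consider the LP whose variables are consistent joint distributions for every $d+1$ of the $\sigma_i$. For each pair element $v$ on the indices $i,j$, it also has a joint distribution of $(\sigma_i,\sigma_j,[v\in X])$ consistent with these. We constrain the element marginals to equal $x$ and minimize the expected value of $g_k$, computed term by term. The value $\psi(x)$ is an extension with $\psi\le\mathbf Cg_k$. By Remark~\ref{rem:lp} it has order $p^{O(d)}$.

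Fix an optimal solution. The chain rule for mutual information gives $\sum_{t=1}^dI(\sigma_i;\sigma_{j_t}\mid\sigma_{j_1},\dots,\sigma_{j_{t-1}})\le\ln4$ for all $i,j_1,\dots,j_d$. Averaging over these indices, we find a set $J$ of fewer than $d$ indices with $\E_{i,j}I(\sigma_i;\sigma_j\mid\sigma_J)\le(\ln4)/d$. Sample $\sigma_J$, and then sample the other $\sigma_i$ independently given $\sigma_J$. This preserves the law of each $\sigma_i$. By Pinsker's inequality, it changes the law of $(\sigma_i,\sigma_j)$ by a total variation distance $\tau_{ij}$ with $\sum_{i<j}\tau_{ij}=O(k^2/\sqrt d)$.

Finally, sample each pair element through an optimal coupling of the old and new laws of $(\sigma_i,\sigma_j)$. Its marginal is preserved, and its expected cost rises by at most $2\tau_{ij}$. The resulting random set has marginals $x$ and expected value at most $\psi(x)+O(p/\sqrt d)$.
\qed\end{proof}

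Thus, for $\log^2p\le\log N\le p^{1/9}$ and large $p$, the least error attainable for $g_k$ at order $N$ is $p/(\log N)^{\Theta(1)}$. Proposition~\ref{prop:pseudo} also has a purely polyhedral consequence.

\begin{corollary}[Polymatroid lifts of the cut polytope]\label{cor:cut}
Let $f$ be submodular on $N\ge2$ elements. Let $P\subseteq\R^{\binom k2}$ be an affine image of an affine section of $\{y:y(W)\le f(W)\ \forall W\}$. If $P$ contains $(b_ib_j)_{i<j}$ for every $b\in\{\pm1\}^k$, then there is an $a\in\{\pm1\}^k$ with
\[
\sup_{Y\in P}\Big(-\sum_{i<j}a_ia_jY_{ij}\Big)\ge\frac{ck^2}{\log^4N}.
\]
The maximum of the same objective over the points $(b_ib_j)_{i<j}$ is at most $k/2$.
\end{corollary}
\begin{proof}
The points $(b_ib_j)_{i<j}$ affinely span $\R^{\binom k2}$. So the preimage of $Y$ in the affine subspace defining the section has the form $y_Y+Z$, where $y_Y$ is affine in $Y$ and $Z$ is a fixed linear subspace. Take $H(W,x)=y_{Y(x)}(W)-f(W)$ and $L=Z^\perp$. By LP duality, $\psi(x)=\min_{u\in Z}\max_W\big(H(W,x)+u(W)\big)$. Thus $\psi(x)\le0$ if and only if $Y(x)\in P$, and Proposition~\ref{prop:pseudo} applies. The last claim is the inequality $\ip ab^2\ge0$.
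\qed\end{proof}

\section{Exemplar selection}\label{sec:exemplar}

The experiments of \cite{blaschko} select exemplars from a set $I$ of images with feature vectors $\xi_i$, using the objective
\begin{equation}\label{eq:coverage}
\ell(A)=-\big|\{i\in I:\|\xi_i-\xi_j\|\le\varepsilon\text{ for some }j\in A\}\big|.
\end{equation}
The error in Proposition~\ref{prop:closure} already occurs for this objective.

\begin{corollary}
For infinitely many $n$ there is an instance of \eqref{eq:coverage} with $n$ images that has the following property. For every extension $\psi$ of $\ell$ of order $N$ there are selection costs $m\in\R^I$ such that
\[
\min_{A\subseteq I}\big(\ell(A)+m(A)\big)-\min_{x\in[0,1]^I}\big(\psi(x)+\ip mx\big)\ge\frac{cn}{\log^4N}-\sqrt n.
\]
\end{corollary}
\begin{proof}
The value $g_k(A)$ is the number of edges inside $A$ in a multigraph $(V,E)$ with $|E|=6k(k-1)$. Let $I=V\cup E$, so that $p\le n\le4p$. Let $G$ be the adjacency matrix of the graph that joins each $e\in E$ to its two ends. Choose vectors $\xi_i$ whose Gram matrix is the positive definite matrix $n\,\mathrm{Id}+G$, and let $\varepsilon^2=2n-2$. Two distinct images are then within distance $\varepsilon$ exactly when they are adjacent. For $A\subseteq V$ we have
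\[
\ell(A)=g_k(A)-\sum_{v\in A}(1+\deg v).
\]
Restrict $\psi$ to the face $x_E=0$ and remove this linear term. Proposition~\ref{prop:closure} gives a point $x^*$ with $\mathbf C\ell(x^*)-\psi(x^*)\ge cn/\log^4N-\sqrt n$. Let $-m$ be a subgradient of the polyhedral function $\mathbf C\ell$ at $x^*$. The first minimum equals $\mathbf C\ell(x^*)+\ip m{x^*}$, and the second is at most $\psi(x^*)+\ip m{x^*}$.
\qed\end{proof}

\section{Discussion and Conclusions}

We have shown that the trade-off suggested in \cite{blaschko} survives auxiliary variables, side constraints and arbitrary preprocessing. No supermodular maximization of subexponential order matches slack rescaling, $\mathbf J_1$ or $\mathbf J_2$ on all supermodular functions. Even for pairwise functions and for exemplar selection, order polynomial in $p$ and $1/\delta$ does not suffice to approximate the convex closure within a fraction $\delta$ of its range.

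The results have limits. The function in Proposition~\ref{prop:slack} comes from a counting argument and has interactions of high order. The bounds concern supermodular representations and do not cover all efficient algorithms. For instance, one $k\times k$ semidefinite constraint enforces all the inequalities $q_a\ge0$ in Proposition~\ref{prop:pseudo}. Finally, the relative error that we prove is inverse polylogarithmic. We do not know whether some other function forces a constant relative error at every polynomial order. Proposition~\ref{prop:upper} shows that $g_k$ does not, and Remark~\ref{rem:rm} shows that the loss in the transport inequality cannot be made constant.

\end{document}
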